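# The price of private information in multiple hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher seeks approval for $m$ treatments and knows more about them than the planner does. This paper asks how much welfare a planner without transfers must lose, relative to one who shares her information. Priors and estimates are Gaussian with known covariances. The prior means are private and lie in $[-M,M]$, where $\sqrt{2\log m}\le M\le\log m$. With independent treatments, equal variances, equal private benefits and a fixed research cost, every protocol that uses only the estimates has worst-case loss of order at least $m$. If the researcher can pre-register a message, the minimax loss is $m^{\kappa(\beta)+o(1)}$, where $\beta\in[0,1)$ is the weight her posterior mean puts on the data. We determine $\kappa(\beta)$ for every $\beta$. It is $3/4$ under perfect information ($\beta=0$), equals $(1-\beta^2)/2$ for $0<\beta\le0.376\ldots$, and is strictly below $(1-\beta^2)/2$ thereafter. These rates are attained by protocols that score pre-registered forecasts and never produce negative expected welfare.

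**Keywords:** Bonferroni, minimax regret, multiple treatments, pre-registration, scoring rules

**JEL Codes:** C12, C44, D82

## 1 Introduction

A firm that tests many drugs, or one drug in many subgroups, usually has a view about which results will hold up. A regulator would like to use that knowledge, but the firm profits from every approval and has reason to exaggerate. Regulators therefore tend to rely on trial data alone, and to demand stronger evidence for each claim as the number of claims grows.

Viviano, Wüthrich and Niehaus (2021), henceforth VWN, give this practice an economic foundation. Their planner wants to rule out harmful experiments and to encourage promising ones. Separate $t$-tests meet both goals, and with fixed research costs they take the Bonferroni form. Many other protocols meet the same goals, however, and VWN show that none dominates the rest in welfare. This leaves open how much welfare the incentive problem must cost, and whether good decisions become harder or easier to make as hypotheses are added.

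This paper answers these questions in a Gaussian version of their game. We add one instrument: the researcher may pre-register a message, such as a forecast of the effects. A protocol is judged by its *regret*, the welfare it loses relative to a planner who knows the researcher's prior and sees the same data.

Our first result gives a simple protocol (Theorem 3.1). It updates the forecasts with the data and compares them with one cutoff, which rises linearly in the total squared forecast error. The protocol allows arbitrary known covariances and privately known benefits from approval. It makes no use of the research cost. For large $m$, no best response produces negative expected welfare. With independent estimates and a fixed cost, regret is $O(m^{3/4}\sqrt{\log m})$, so regret per hypothesis vanishes.

Our main result identifies the best possible rate (Theorem 4.2). Suppose that treatments are independent and symmetric, the cost is fixed, and prior means can be as large as a Bonferroni critical value. Let $\beta$ be the weight of the data in the researcher's posterior mean. Worst-case total regret is then as follows.

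| Protocol | Regret |
|---|---|
| Bonferroni tests on a pre-specified subset | at least of order $m\sqrt{\log m}$ |
| Any rule based on the estimates alone | at least of order $m$ |
| Best protocol, $\beta=0$ | $m^{3/4+o(1)}$ |
| Best protocol, $0<\beta\le0.376\ldots$ | $m^{(1-\beta^2)/2+o(1)}$ |
| Best protocol, $0.376\ldots<\beta<1$ | $m^{\kappa(\beta)+o(1)}$, with $0<\kappa(\beta)<(1-\beta^2)/2$ |

Equation (2) gives $\kappa(\beta)$ as an explicit maximum over two real variables. The lower bounds allow arbitrary message spaces.

Thus, in the very cost regime that yields Bonferroni corrections in VWN, multiplicity helps the planner. Each added hypothesis is another check on the researcher's honesty and another approval that can be withheld. The formula changes at $\beta=0.376\ldots$ because, beyond that point, it pays to punish a single extreme forecast error by withdrawing many approvals.

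The paper builds on the economic theory of testing developed by Tetenov (2016), VWN and Bates et al. (2022). The closest result is due to Shi, Wainwright and Bates (2025). They match an oracle who knows each agent's prior about one binary hypothesis, using contracts that specify rewards and fees. Ramdas (2026) constructs reward menus that elicit a Gaussian mean while deterring null agents. Chugg, Jordan and Ramdas (2026) control allocations to null agents when there are many agents. In our problem approvals are the only currency, so rewards and penalties distort the decisions themselves. Kasy and Spiess (2022) study pre-analysis plans as messages from an informed analyst. To our knowledge, the minimax regret with many hypotheses has not been determined before.

We also borrow from mechanism design. Jackson and Sonnenschein (2007) link decisions through quotas based on a known distribution of types. Chakraborty and Harbaugh (2007) and Frankel (2014) show that a biased expert can be trusted to rank. Here the right quota is unknown and must be checked against noisy data. The use of correlated signals to check reports goes back to Crémer and McLean (1988); see Kattwinkel and Knoepfle (2019) for a single approval decision.

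Finally, the proofs use statistical ideas. The upper bound combines proper scoring rules (Gneiting and Raftery, 2007) with products of bets (Vovk and Wang, 2021). The lower bounds use the dense and sparse mixtures of detection theory (Ingster and Suslina, 2003; Donoho and Jin, 2004). Indistinguishability alone is not enough here, because a planner can attach a large penalty to an event of vanishing probability.

## 2 Model

### 2.1 The researcher's problem

There are $m$ treatments with welfare effects $\theta\in\mathbb R^m$. An experiment with a given design produces estimates $X\in\mathbb R^m$.

**Assumption 2.1 (Normality).** The researcher's prior is $\theta\sim\mathcal N(\mu,V)$, it is correctly specified, and $X\mid\theta\sim\mathcal N(\theta,\Sigma)$. The matrices $V\succeq0$ and $\Sigma\succ0$ are common knowledge, and $V_{jj}+\Sigma_{jj}\le1$ for all $j$. The *type* $\mu\in[-M,M]^m$ is private, and $\sqrt{2\log m}\le M\le\log m$.

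The case $V=0$ is the perfectly informed researcher of VWN's baseline model.

The planner commits to a *protocol*, which consists of a set of messages and, for each message $a$, a measurable rule $r(X;a)\in[0,1]^m$. Here $r_j$ is the probability that treatment $j$ is approved. The researcher either stays out, in which case nothing is approved, or sends a message and then experiments. Staying out pays zero. Experimenting pays
$$
E_\mu\sum_j b_j\,r_j(X;a)-c ,
$$
where $c>0$ is the cost. The benefits $b_j\in[1,\bar b]$ may also be private. When the cost is fixed, pre-specifying a subset of treatments, as in VWN, is one kind of message.

### 2.2 The planner's problem

For $h\in\mathbb R^m$ let
$$
Y^h=h+V(V+\Sigma)^{-1}(X-h),\qquad Y=Y^\mu .
$$
Thus $Y$ is the posterior mean of $\theta$, and expected welfare is $E_\mu\sum_jr_jY_j$. The *first best* runs the experiment and approves $j$ exactly when $Y_j>0$. The *regret* of a rule is $E_\mu\mathcal L$, where
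$$
\mathcal L=\sum_j\big(Y_j^+-r_jY_j\big).
$$
Staying out corresponds to $r=0$.

A protocol *does no harm* if every best response of every type gives nonnegative expected welfare. For $V=0$ this implies maximin optimality in the sense of VWN.

## 3 Approximately first-best protocols

Let $\|\cdot\|_F$ be the Frobenius norm, and set
$$
\Gamma=\Sigma(V+\Sigma)^{-1}\Sigma,\qquad s=11(1+\|\Sigma\|_F)\log m,\qquad \rho=\sqrt{ms}.
$$
In the *cutoff protocol* the researcher pre-registers a forecast $h\in[-M,M]^m$. The planner computes
$$
\tau=\frac{2\big(\|X-Y^h\|^2-\operatorname{tr}\Gamma\big)^++17s}{\rho},\qquad J=\{j:Y_j^h\ge\tau\}. \tag{1}
$$
If $\sum_{j\in J}Y_j^h\ge2\rho$, the treatments in $J$ are approved. Otherwise none is.

**Theorem 3.1 (Regret of the cutoff protocol).** Let Assumption 2.1 hold, let $c\ge1/m$, and let $m\ge m_0(\bar b)$. Under the cutoff protocol best responses exist, and the protocol does no harm. There is a universal constant $C$ such that, at every best response, regret is

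1. at most $C\bar b\rho$ if the researcher experiments;
2. at most $C\rho+2Mc$ if she stays out.

*Proof.* See Appendix A.1.

For bounded $\bar b$, regret per hypothesis therefore vanishes whenever $\|\Sigma\|_F\log m=o(m)$ and $Mc=o(m)$. The researcher need not tell the truth. A large lie raises the cutoff so much that it gains few approvals, so she will not give up many deserved approvals in order to tell it.

VWN's main objective rewards worst-case welfare and experimentation on the orthant $\theta\ge0$. Their alternative objective is worst-case welfare plus $\lambda$ times a weighted average of welfare, and they show that its maximizers depend on the weights. One protocol nearly reconciles the two.

**Corollary 3.2 (Optimality under both objectives).** In Theorem 3.1 let $V=0$, $b_j=1$ and $c<1$. Add one message, under which only treatment 1 is tested, by a one-sided $t$-test at level $c$. Under VWN's tie-breaking rule, the resulting protocol does no harm and induces experimentation for all $\theta\ge0$, so it maximizes their main objective. It is also within $O(\lambda\rho)$ of the maximum of their alternative objective, for all $\lambda\ge0$ and all probability weights.

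*Proof.* See Appendix A.1.

## 4 Optimal protocols under independence

### 4.1 Assumptions and benchmarks

**Assumption 4.1 (Independence, symmetry and fixed costs).** $V=\beta I$, $\Sigma=(1-\beta)I$ and $b_j=1$ for all $j$. The constants $\beta\in[0,1)$ and $c\in(0,1)$ do not depend on $m$.

Under this assumption $X=\mu+Z$ and $Y=\mu+\beta Z$, with $Z\sim\mathcal N(0,I)$.

**Proposition 4.1 (Standard protocols).** Let Assumptions 2.1 and 4.1 hold.

1. Every protocol with a single message has worst-case regret at least $(1-\beta)^2m/32-2M-1$.
2. If the researcher selects a set of $k$ treatments and each is tested at level $c/k$, worst-case regret is at least $(1-o(1))\,m\sqrt{2(1-\beta)\log m}$.

*Proof.* See Appendix A.2.

Part 1 covers the Holm, Benjamini–Hochberg and empirical Bayes procedures applied to all $m$ estimates.

### 4.2 The minimax regret

Let $R_m(\beta)$ be the infimum of worst-case regret over all protocols and all selections of best responses. For $\beta\in(0,1)$ define
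$$
\begin{aligned}
g_1(x,w)&=(w+x/\beta)^2-2(x^2+w^2),\\
g_2(x,w)&=\tfrac12-x^2-w^2,\\
g_3(x,w)&=2-\big(x+\sqrt{1+w^2}\big)^2,
\end{aligned}
\qquad\qquad
\kappa(\beta)=\max_{x,w\ge0}\ \min\{g_1,g_2,g_3\}. \tag{2}
$$

**Theorem 4.2 (The price of private information).** Let Assumptions 2.1 and 4.1 hold, and let $m\to\infty$.

1. If $\beta=0$, then $m^{3/4}/20\le R_m(0)\le Cm^{3/4}\sqrt{\log m}$ for large $m$.
2. If $0<\beta<1$, then $R_m(\beta)=m^{\kappa(\beta)+o(1)}$. Moreover $0<\kappa(\beta)\le(1-\beta^2)/2$, with equality if and only if $2\beta^3+\beta^2+2\beta\le1$, that is, $\beta\le0.376\ldots$.
3. The upper bounds are attained, at every best response, by protocols that do no harm.
4. If $0<\beta<1$ and $\gamma'\in(\kappa(\beta),1/2)$, one such protocol has regret at most $m^{\gamma'+o(1)}$ for all types, and at most $(\log m)^{O(1)}$ for types in $[-M_0,M_0]^m$, for each fixed $M_0$.

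*Proof.* See Appendices A.3–A.5.

To interpret (2), put $\ell=\sqrt{2\log m}$. Suppose the researcher claims that every prior mean is $(x+\beta w)\ell$, while overstating some of them by $x\ell$. She can hide about $m^{1/2-x^2}$ such overstatements in the noise. Each gains an undeserved approval with probability about $m^{-w^2}$. The planner has three responses.

- *Tolerate the lies.* This costs $m^{g_2}$.
- *Use a quota.* The planner adjusts the number of approvals and fills it from the top. If there are about $n$ borderline treatments, an error of $m^{g_2}\le n$ in the quota costs only $m^{2g_2}/n=m^{g_1}$.
- *Punish outliers.* The planner withdraws most approvals when a single forecast error exceeds $(x+\sqrt{1+w^2})\ell$. This deters the lie, and false alarms cost $m^{g_3}$.

The theorem says that the cheapest of these responses is optimal against the worst lie, and that one protocol handles all lies by all types at once.

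## 5 Scope of the results

**Remark 5.1 (The prior covariance must be known).** Let $\Sigma=(1-\beta)I$ with $0<\beta<1$. Suppose the researcher may either have the prior $\mathcal N(\mathbf 1,\beta I)$ or know $\theta$ exactly. Regret $o(m)$ for the first type requires at least $m\Phi(1/\beta)-o(m)$ expected approvals. An informed researcher whose $\theta$ is drawn from that prior can obtain as many on average by imitation. Yet on average only $m\Phi(1/\sqrt\beta)$ of her treatments are beneficial. By (A.3) below, worst-case regret is then of order at least $m$.

**Remark 5.2 (Limitations).** The guarantees concern large $m$. The constants are not optimized, and the protocols are not calibrated for trials with a handful of arms. The design of the experiment is taken as given. The exponent $\kappa(\beta)$ is proved only for equal, known benefits; with private benefits we have only the upper bound of Theorem 3.1.

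## Appendix A. Proofs of results in main text

Throughout, $m$ is large and $\bar\Phi=1-\Phi$. We use $2\bar\Phi(y)\le e^{-y^2/2}$ for $y\ge0$, and two standard inequalities.

- *Laurent and Massart (2000, Lemma 1).* If $\xi\sim\mathcal N(0,\Gamma)$, then $\big|\|\xi\|^2-\operatorname{tr}\Gamma\big|\le2\|\Gamma\|_F\sqrt L+2\|\Gamma\|_{\rm op}L$ with probability at least $1-2e^{-L}$.
- *Bernstein.* A sum of independent centered variables, each at most $a$ and with total variance $v$, exceeds $t$ with probability at most $\exp\{-t^2/(2v+2at/3)\}$.

By Cauchy–Schwarz, an event of probability $\varepsilon$ contributes at most $m(M+1)\sqrt\varepsilon$ in absolute value to expected welfare or regret.

In Appendices A.4 and A.5, implied constants depend only on $\beta$, $c$, $M_0$ and fixed exponents. We write $a\lesssim b$ for $a\le(\log m)^{O(1)}b$. "With high probability" means with probability $1-O(m^{-100})$.

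### A.1 Proofs of Theorem 3.1 and Corollary 3.2

The cutoff $\tau$ is positive and continuous in $h$, so each approval indicator is upper semicontinuous in $h$. By Fatou's lemma so is the payoff. Hence a best response exists.

**Step 1: The cutoff measures the lie.** Fix $\mu$ and $h$. The vector $d=Y^h-Y$ is nonrandom, and $\xi=X-Y\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq\Sigma$. Let $L=11\log m$. Outside an event of probability $4e^{-L}$,
$$
\big|\|\xi\|^2-\operatorname{tr}\Gamma\big|\le4s,\qquad |2d^\top\xi|\le2\sqrt{2s}\,\|d\|\le\tfrac12\|d\|^2+4s .
$$
Put $\tau_h=(\|d\|^2+s)/\rho$. Since $X-Y^h=\xi-d$, equation (1) gives
$$
\tau_h\le\tau\le33\tau_h,\qquad \|d\|^2\le\rho\tau_h. \tag{A.1}
$$
Let $\mathcal E$ be the event on which (A.1) holds both for $h$ and for the truthful forecast, and $\max_j|Y_j|\le5M$. Then $P(\mathcal E^c)\le(8+2m)m^{-11}\le3m^{-10}$.

**Step 2: No harm.** For $j\in J$ we have $|d_j|\le\tau/2+d_j^2/(2\tau)\le Y_j^h/2+d_j^2/(2\tau)$. So on $\mathcal E$,
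$$
\sum_{J}Y_j\ge\frac12\sum_JY_j^h-\frac\rho2,\qquad \sum_JY_j^+\le\frac32\sum_JY_j^h+\frac\rho2. \tag{A.2}
$$
Hence $\sum_jr_jY_j\ge\rho/2$ on $\mathcal E$ whenever something is approved. A researcher who chooses to experiment obtains an approval with probability at least $c/(\bar bm)$. Expected welfare is therefore at least
$$
\frac\rho2\Big(\frac1{\bar bm^2}-3m^{-10}\Big)-2(M+1)m^{-4}>0 .
$$

**Step 3: Comparison with the truth.** Let $H$ and $A$ be the sets approved under the forecasts $\mu$ and $h$, and work on $\mathcal E$. The truthful cutoff is at most $33s/\rho=33\rho/m$. Cancellation of the truthful list loses at most $2\rho$. Hence $\sum_{j\notin H}Y_j^+\le35\rho$.

It follows that at most $70\rho/\tau_h$ members of $A\setminus H$ have $Y_j\ge\tau_h/2$. The others have $d_j>\tau_h/2$, so there are at most $4\rho/\tau_h$ of them. If $h$ is a best response, it pays at least as much as the truth. Therefore
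$$
E|H\setminus A|\le\bar b\,E|A\setminus H|\le\bar b\,(74\rho/\tau_h+3m^{-9}).
$$

**Step 4: Regret.** On $\mathcal E$ the loss under $h$ has four sources.

- Approved treatments with $Y_j<0$ satisfy $d_j\ge\tau+|Y_j|$, so $|Y_j|\le d_j^2/\tau$. They cost at most $\rho$.
- Missed treatments outside $H$ cost at most $35\rho$.
- If the list $J$ is cancelled, its members cost at most $4\rho$, by (A.2).
- Each $j\in H\setminus J$ has $Y_j\le\tau+|d_j|\le34\tau_h+d_j^2/\tau_h$, and also $Y_j\le5M$. These cost at most $34\min\{\tau_h,M\}\,|H\setminus A|+\rho$.

Taking expectations and using Step 3 proves part 1.

**Step 5: Staying out.** Since $M\ge\sqrt{2\log m}$, we have $\sum_jE(|Y_j|-2M)^+\le1$. So a rule with at most $u$ expected approvals has expected welfare at most $2Mu+1$ in absolute value. If the researcher stays out, the truthful forecast yields at most $c$ expected approvals. Its regret is $O(\rho)$ by Step 3. First-best welfare is therefore at most $O(\rho)+2Mc$, which proves part 2. ∎

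**Proof of Corollary 3.2.** The added message has a nonnegative payoff exactly when $\theta_1\ge0$. So it does no harm, and every type $\theta\ge0$ is willing to experiment. A type who chooses it would get at most one expected approval from a truthful forecast. By Step 5 her regret is $O(\rho+M)=O(\rho)$. Finally, worst-case welfare is zero, which no protocol can exceed, and welfare at every $\theta$ is within $O(\rho)$ of the first best. ∎

### A.2 Proof of Proposition 4.1

For part 1, draw the $\mu_j$ independently and uniformly from $\{-1,1\}$. If $|X_j|\le(1-\beta)/2$, then $Y_j$ has the sign of $\mu_j$ and $|Y_j|\ge(1-\beta)/2$. On this interval both conditional densities of $X_j$ exceed $\phi(3/2)>1/8$. So any rule loses on average at least $(1-\beta)^2/32$ per coordinate. By Step 5 above, a type's decision to stay out can reduce her regret by at most $2M+1$.

For part 2, take $\mu_j=(1-\varepsilon)\sqrt{2(1-\beta)\log m}$ for all $j$. If $k\ge m/\log m$, the critical value for $X_j$ is $(1+o(1))\sqrt{2(1-\beta)\log m}$. So every choice of $k$ yields $o(m)$ expected approvals, and hence welfare $o(m\sqrt{\log m})$. First-best welfare is at least $m\mu_1$. Let $\varepsilon\downarrow0$. ∎

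### A.3 Proof of Theorem 4.2: the exponent

**Lemma A.1.** Let $0<\beta<1$ and $\kappa=\kappa(\beta)$.

(a) $0<\kappa\le(1-\beta^2)/2$, with equality if and only if $2\beta^3+\beta^2+2\beta\le1$.

(b) Every maximizer in (2) has $x>0$ and $2x\sqrt{2-\kappa}<1$.

*Proof.* (a) All three functions are positive at small $x=w>0$. The maximum is attained because $\{g_2\ge0\}$ is compact. By Cauchy–Schwarz, $g_1\le(\beta^{-2}-1)(x^2+w^2)$, with equality only if $w=\beta x$. Hence $\min\{g_1,g_2\}\le(1-\beta^2)/2$, with equality exactly at the point where $w=\beta x$ and $x^2+w^2=\beta^2/2$. At that point $g_3-g_2=\frac12-2x\sqrt{1+w^2}$, which is nonnegative if and only if $2\beta(1+\beta^2)\le1-\beta^2$.

(b) We have $x>0$ because $g_1(0,w)\le0$. Put $y=\sqrt{2-\kappa}$ and $b=1/\beta$, and suppose that $2xy\ge1$.

The inequality $g_3\ge\kappa$ reads $x+\sqrt{1+w^2}\le y$. It gives $x\le y-1\le\sqrt2-1$ and $2y(y-1)\ge1$, so $\kappa<0.14$. Squaring $\sqrt{1+w^2}\le y-x$ gives $x^2-w^2\ge\kappa$. Thus $x-w\ge\kappa$ and $g_2\ge\frac12-2x^2>\kappa$. Also $w+\sqrt{1+w^2}<\sqrt2$, so $t:=w/\sqrt{1+w^2}<1/3$.

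At the point $(0.3,0.3)$ both $g_2$ and $g_3$ exceed $0.19$. Hence $\kappa\ge g_1(0.3,0.3)\ge0.36(b-1)$, and in particular $b-1<0.4$.

Now increase $w$ at unit speed and decrease $x$ so that $g_3$ stays constant. Half the derivative of $g_1$ is
$$
bx-w-t\big(bw+(b^2-2)x\big)\ \ge\ (x-w)+(b-1)x-\tfrac13(b-1)(b+2)x\ \ge\ \kappa-\tfrac13(b-1)^2x\ >0 .
$$
After a small move, $g_1$ and $g_2$ both exceed $\kappa$. A further small decrease in $x$ makes $g_3$ exceed $\kappa$ too. This contradicts maximality. ∎

### A.4 Proof of Theorem 4.2: lower bounds

Let $S=\sum_j(1-r_j)$ be the number of treatments withheld. For every $t>0$,
$$
\mathcal L\ge t\big(S-\#\{j:Y_j<t\}\big),\qquad \mathcal L\ge t\big(\#\{j:Y_j\le-t\}-S\big). \tag{A.3}
$$
Fix a protocol and best responses with regret at most $R$ for every type. Fix a type $\mu^0$, with expectation $E_0$. From now on $S=S(X)$ is the number withheld under her choice, with $S=m$ if she stays out.

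Any other type can imitate $\mu^0$. Since $c<1$, that type's own expected number withheld is at most $E_\mu S+1$. Let $\bar E$ and $\bar P$ average over a finitely supported distribution of types. Then (A.3) gives
$$
\bar ES\ge\bar E\,\#\{j:Y_j\le-t\}-R/t-1. \tag{A.4}
$$

**The case $\beta=0$.** Let $t=m^{-1/4}/3$ and $\mu^0=t\mathbf 1$. Draw the $\mu_j$ independently and uniformly from $\{-t,3t\}$. The likelihood ratio of the mixture has second moment $\cosh(4t^2)^m\le e^{8/81}$, so the total variation distance is below $1/6$. By (A.3), $E_0S\le R/t$. Hence (A.4) gives
$$
R/t+m/6\ge m/2-R/t-1,
$$
and $R\ge m^{3/4}/20$ for large $m$.

**The case $0<\beta<1$.** Take a maximizer $(x,w)$ in (2). By Lemma A.1 we can choose $\gamma\in(0,\kappa)$, arbitrarily close to $\kappa$, such that $y=\sqrt{2-\gamma}$ satisfies $2xy<1$. We suppose $R\le m^\gamma$ and derive a contradiction for large $m$.

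**Step 1: The types.** Put $\ell=\sqrt{2\log m}$ and
$$
\nu=1-(w+x/\beta)^2,\qquad \bar n=m^{\max\{\nu,\gamma\}},\qquad d_0=\tfrac12\big(\gamma+\max\{\nu,\gamma\}\big).
$$
The inequalities $\gamma<g_1$ and $\gamma<g_2$ say that $d_0<g_2$. Fix $d\in(d_0,g_2)$ and let $p=m^{d+w^2-1}$. Then $p<m^{-1/2-x^2}$.

Let $\mu^0=(x+\beta w)\ell\,\mathbf 1$. This type is feasible because $x^2+w^2<1/2$ implies $x+\beta w<1$. In the mixture, each coordinate is independently lowered to $\beta w\ell$ with probability $p$.

The residuals $U_j=\mu^0_j-X_j$ are standard normal under $P_0$. The mixture has likelihood ratio $\prod_j(1-p+p\Lambda_j)$, where $\Lambda_j=\exp(x\ell U_j-x^2\ell^2/2)$. Its second moment is at most $\exp(mp^2m^{2x^2})\le e$.

**Step 2: Incentives force $\bar ES$ up.** The expected number of negative $Y_j$ is $n_0=m\bar\Phi((w+x/\beta)\ell)\le\bar n$ for type $\mu^0$. For the mixture it is $n_0+D$, where
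$$
D=mp\big[\bar\Phi(w\ell)-\bar\Phi((w+x/\beta)\ell)\big]=m^{d+o(1)} .
$$
Moving the threshold from $0$ to $\pm t$, with $t\le1/\ell$, multiplies these normal tails by $1+O(\ell t)$. Apply (A.4) with $t=\ell^{-2}\sqrt{m^\gamma/\bar n}$. Since $\sqrt{m^\gamma\bar n}=m^{d_0}$,
$$
\bar ES\ge n_0+(1-o(1))D. \tag{A.5}
$$

**Step 3: Low regret limits $S$ under $P_0$.** Apply Bernstein's inequality on a grid of spacing at most $1/m$ and use monotonicity in $t$. For some constant $C\ge1$, with high probability under $P_0$,
$$
\#\{j:Y_j<t\}\le n_0+C\bar n\ell t+\ell^2\sqrt{\bar n}\qquad\text{for all }t\in[0,1/\ell].
$$
Let $T=(S-n_0-\ell^2\sqrt{\bar n})^+$. Use (A.3) with $t=\min\{T/\bar n,1\}/(2C\ell)$. On the event above, $\mathcal L\ge\min\{T^2/\bar n,T\}/(4C\ell)$. Hence
$$
E_0\min\{T^2/\bar n,\,T\}\lesssim m^\gamma .
$$
By Cauchy–Schwarz and Step 1, $\bar E[T;T\le\bar n]\lesssim m^{d_0}$.

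The remaining part is $m\varphi$, where $\varphi=T\,1\{T>\bar n\}/m$ lies in $[0,1]$ and $E_0\varphi\lesssim m^{\gamma-1}$. We show that $\bar E\varphi\le m^{d-1-\varepsilon}$ for some $\varepsilon>0$. This gives $\bar ES\le n_0+o(D)$, contradicting (A.5).

**Step 4: Rare, large penalties do not help.** Since $\gamma<g_3$, we have $y>x$ and $(y-x)^2=1+w^2+\eta$ for some $\eta>0$. The $\bar P$-probability that some lowered coordinate has $U_j>y\ell$ is at most $mp\,m^{-(y-x)^2}=m^{d-1-\eta}$. Therefore
$$
\bar E\varphi\le m^{d-1-\eta}+E_0\Big[\varphi\prod_j(1-p+W_j)\Big],\qquad W_j=p\Lambda_j1\{U_j\le y\ell\}. \tag{A.6}
$$
Choose $q>(1-\gamma)/(d-\gamma)$ such that $q(d-\gamma-\eta)<1-\gamma$. As $d<1/2$, we have $q>2$. We claim that $mE_0W_j^q\le1$.

If $qx\le y$, then
$$
mE_0W_j^q\le mp^qm^{q(q-1)x^2}\le m^{(q-2)(qx^2-1/2)}\le1,
$$
because $qx^2\le xy<1/2$.

If $qx>y$, note that the largest value of $W_j$ is $pm^{2xy-x^2}=m^{d-\gamma-\eta}$. Hence $W_j^q\le m^{q(d-\gamma-\eta)}e^{y\ell(U_j-y\ell)}$, and
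$$
mE_0W_j^q\le m^{1+q(d-\gamma-\eta)-y^2}\le1 .
$$
This proves the claim.

For $u\ge-1$ we have $(1+u)^q\le1+qu+C_q(u^2+|u|^q)$. Apply this with $u=W_j-p$, using $E_0W_j\le p$ and $mE_0W_j^2\le1$. It gives $E_0\prod_j(1-p+W_j)^q=O(1)$. By Hölder's inequality, the last term in (A.6) is $\lesssim m^{-(1-\gamma)(1-1/q)}$. Our choice of $q$ ensures $(1-\gamma)(1-1/q)>1-d$, which completes the proof. ∎

### A.5 Proof of Theorem 4.2: upper bounds

For $\beta=0$, apply Theorem 3.1 with $\|\Sigma\|_F=\sqrt m$.

Let $0<\beta<1$ and fix $\kappa<\gamma<\gamma'<1/2$. We construct a protocol that does no harm and has the properties in part 4. Letting $\gamma'\downarrow\kappa$ slowly with $m$ then gives the upper bound in parts 2 and 3. Put
$$
\psi(u)=\Phi(u/\beta),\quad \omega(u)=e^{-(u^+)^2/(2\beta^2)},\quad K(\mu)=\sum_j\psi(\mu_j),\quad \Delta=m^{\gamma'},\quad F(K)=\frac{K^2}{K+\Delta}.
$$
Here $K(\mu)$ is the expected number of first-best approvals, and $K-\Delta\le F(K)\le K$. The protocol gives the researcher a random quota whose mean is at most $F(K(\mu))$, with equality if she is truthful.

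**Step 1: The quota.** Fix a forecast $h\in[-M,M]^m$ with $K:=K(h)\ge m^{\gamma/4}$. Let
$$
\ell_K=\sqrt{2\log K},\qquad y_*=\sqrt{2-\gamma}\,\ell_K,\qquad \eta=\sqrt{2-\kappa}-\sqrt{2-\gamma}\in(0,\tfrac12).
$$
Call treatment $j$ *confident* if $K^\gamma\omega(h_j)<1$. This implies $h_j>0$, so at most $2K$ treatments are confident. For these, put $v_j=K^\gamma\omega(h_j)+K^{2\gamma-1}\le2$.

Each treatment receives a list of pairs $(y,a)$, consisting of a threshold and a penalty.

- A treatment that is not confident has the single pair $(1,1)$.
- A confident treatment has the pairs $(y,\sqrt{v_j}\,e^{y^2/4})$ for $y=1,\dots,\lfloor\ell_K\rfloor$, and the *outlier pair* $(y_*,K^{1-\eta})$.

Let $p_j=\psi(h_j)/K$ and
$$
G_j(u)=p_j\log\frac{F\big(K\psi(u)/\psi(h_j)\big)}{F(K)} .
$$
Define the scores and the quota by
$$
f_j=-\sqrt e\,G_j'(h_j)\sin(h_j-X_j)-M^6p_j\sum_{(y,a)}a\Big(1\{|h_j-X_j|>y\}-2\bar\Phi(y)\Big),
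$$
$$
N_h=F(K)\prod_j(1+f_j).
$$

The map $t\mapsto\log F(Ke^t)$ has first derivative in $[1,2]$ and second derivative bounded by $1/4$ in absolute value. On $[-M,M]$, the function $\zeta=\log\psi$ satisfies $\zeta'=O(M\omega)$ and $\zeta''(u)=-\zeta'(u)\,(u/\beta^2+\zeta'(u))$. Hence
$$
|G_j'(u)|+|G_j''(u)|=O\big(M^2p_j\,\omega(u)\big)\quad\text{on }[-M,M]. \tag{A.7}
$$
The penalties of one treatment sum to at most $\ell_K\sqrt{2K}+K^{1-\eta}$. So $|f_j|\lesssim K^{-\eta}$, and in particular $|f_j|\le1/2$ and $N_h>0$.

**Step 2: The penalties cover every lie.** We claim that, for every $j$ and every real $\delta$,
$$
\max_{(y,a)}\ a\,e^{-((y-|\delta|)^+)^2/2}\ \ge\ \tfrac12\,\omega(h_j-\delta^+). \tag{A.8}
$$
If $j$ is not confident, the left side is at least $e^{-1/2}$ and the claim holds.

Let $j$ be confident. The left side is nondecreasing in $|\delta|$, and the right side is constant for $\delta\le0$ and for $\delta\ge h_j$. So we may assume $0\le\delta\le h_j$. Write $\delta=x\ell_K$ and $h_j-\delta=\beta w\ell_K$. Then
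$$
\omega(h_j-\delta)=K^{-w^2},\qquad \omega(h_j)=K^{-(w+x/\beta)^2}.
$$

Suppose first that $g_3(x,w)\le\kappa$. Then $\sqrt{2-\gamma}-x\le\sqrt{1+w^2}-\eta$, and the square of the right side is at most $1+w^2-\eta$. The outlier pair therefore contributes at least $K^{-w^2}$.

Suppose instead that $g_3(x,w)>\kappa$. Then $x<1/2$. By the definition of $\kappa$, either $g_1\le\gamma$ or $g_2\le\gamma$, and in both cases $v_j\ge K^{-2(x^2+w^2)}$. Choose an integer $y\in[1,\lfloor\ell_K\rfloor]$ with $|y-2\delta|\le1$. Its pair contributes at least
$$
\sqrt{v_j}\,e^{y^2/4-(y-\delta)^2/2}=\sqrt{v_j}\,K^{x^2}e^{-(y-2\delta)^2/4}\ge e^{-1/4}K^{-w^2}.
$$
This proves (A.8).

**Step 3: No lie raises the expected quota.** For $y\ge1$ and standard normal $Z$, there is an absolute constant $c_0>0$ such that
$$
P(|\delta+Z|>y)-2\bar\Phi(y)\ \ge\ \frac{c_0}{y}\min\{\delta^2,1\}\,e^{-((y-|\delta|)^+)^2/2}. \tag{A.9}
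$$
Indeed, the left side equals $\int_0^{|\delta|}\phi(y-u)(1-e^{-2yu})\,du$. If $|\delta|\le y$, restrict the integral to its final interval of length $t=\min\{|\delta|,1/y\}/2$. There the integrand is at least $yt\,\phi(y-|\delta|)/e$. If $|\delta|>y$, use monotonicity in $|\delta|$.

Let the true type be $\mu$ and put $\delta=h_j-\mu_j$, so that $|\delta|\le2M$. All thresholds are $O(M)$, and $E_\mu\sin(h_j-X_j)=e^{-1/2}\sin\delta$. By (A.8) and (A.9), for some $c_1>0$,
$$
E_\mu f_j\le-G_j'(h_j)\sin\delta-c_1M^3p_j\,\delta^2\,\omega(h_j-\delta^+).
$$
On the other hand, $G_j(h_j)=0$, $\omega$ is nonincreasing, and $|\sin\delta-\delta|\le\delta^2$. Taylor's theorem and (A.7) give
$$
G_j(\mu_j)\ge-G_j'(h_j)\sin\delta-O(M^2)\,p_j\,\delta^2\,\omega(h_j-\delta^+).
$$
Thus $E_\mu f_j\le G_j(\mu_j)$ for large $m$.

The function $\log F$ is concave and $\sum_jp_j=1$. By Jensen's inequality, $\sum_jG_j(\mu_j)\le\log F(K(\mu))-\log F(K)$. The scores are independent and $E_hf_j=0$. Therefore
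$$
E_\mu N_h\le F(K(\mu))\quad\text{for every type }\mu,\qquad E_hN_h=F(K(h)). \tag{A.10}
$$

**Step 4: The truthful quota is concentrated.** In Steps 4–6 the true type is $h$, and $N=N_h$. Put
$$
n=\sum_je^{-h_j^2/(2\beta^2)},\qquad \sigma^2=\min\{K,\ K^\gamma n+K^{2\gamma}\}\ge K^{2\gamma}.
$$
Mills' ratio gives $n\lesssim K$ and $n\lesssim m-K$.

Write $f_j=f_j^0+f_j^1$, where $f_j^1$ is the term from the outlier pair, if there is one. Each $Kf_j^0$ is centered and bounded above by $(\log m)^{O(1)}$. Its variance is $\lesssim v_j$ if $j$ is confident, and $\lesssim\psi(h_j)^2$ otherwise. In the first case $v_j\le4\psi(h_j)$. In the second case $\psi(h_j)^2\le K^\gamma e^{-h_j^2/(2\beta^2)}$. Summing over $j$,
$$
\sum_jE(Kf_j^0)^2\lesssim\sigma^2 .
$$
Since $2\bar\Phi(y_*)\le K^{\gamma-2}$, we also have $K\sum_jf_j^1\le2K^\gamma$. Use Bernstein's inequality and $N\le F(K)\exp\sum_jf_j$. With high probability,
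$$
(N-F(K))^+\lesssim\sigma\le\sqrt K. \tag{A.11}
$$

Because $n\lesssim m-K$, the inequality of arithmetic and geometric means turns (A.11) into
$$
N-F(K)\le(m-K)+(\log m)^{O(1)}K^\gamma .
$$
The last term is below $\min\{K,\Delta\}/2\le K-F(K)$. So $N\le m$ with high probability. Also $\sum_jEf_j^2\le1$, so $EN^2\le3m^2$. Hence
$$
E_h\min\{N,m\}\ge F(K)-O(m^{-40}). \tag{A.12}
$$

Let $\Omega$ be the event that no confident treatment has $|h_j-X_j|>y_*$. Then $P(\Omega^c)\le2K^{\gamma-1}$. Given $\Omega$, the scores remain independent and have variances at most $2E(f_j^0)^2$. Their conditional means are at most $K^{\gamma-2}$ in absolute value for confident $j$, and zero otherwise. Multiplying first and second moments gives $E[N\mid\Omega]=F(K)+O(K^\gamma)$ and $\operatorname{Var}(N\mid\Omega)\lesssim\sigma^2$. Thus
$$
E\big[(N-K)^2\mid\Omega\big]\lesssim\Delta^2+\sigma^2. \tag{A.13}
$$

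**Step 5: Truthful regret.** Suppose the planner approves the $\min\{N,m\}$ treatments with the largest $Y_j^h=Y_j$, randomizing on the last one.

Let $Q(t)=\#\{j:Y_j>t\}$, so that $EQ(0)=K$. For $|t|\le1/M$, the slope of $-EQ(t)$ is within constant factors of $n$, and $\operatorname{Var}Q(t)=O(n)$. By Bernstein's inequality on a grid, with high probability
$$
\max_j|Y_j|\lesssim1,\qquad \sup_{|t|\le1/M}|Q(t)-EQ(t)|\le\Pi, \tag{A.14}
$$
for a deterministic $\Pi\lesssim1+\sqrt n$.

Work on the events (A.11) and (A.14), and put $z=|N-K|+\Pi$. The mass of misclassified treatments is $|N-Q(0)|\le z$, so $\mathcal L\lesssim z$. Let $t=Cz/n$ for a large constant $C$. If $t\le1/M$, then $Q(t)\le N\le Q(-t)$, so $\mathcal L\le zt$. If $t>1/M$, then $z\lesssim z^2/n$. In both cases
$$
\mathcal L\lesssim\min\{z,\ z^2/n\}.
$$

By (A.13), $E[z^2\mid\Omega]\lesssim\Delta^2+\Delta n$. Use the bound $z^2/n$ when $n\ge\Delta$ and the bound $z$ when $n<\Delta$. The contribution of $\Omega$ to regret is then $\lesssim\Delta$. On $\Omega^c$ we have $z\lesssim K$, so that event contributes $\lesssim K^\gamma$. Truthful regret is therefore $\lesssim\Delta$.

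Now suppose that $\max_j|h_j|\le M_0+1$. Then $K$ and $n$ are of order $m$, and no treatment is confident. So $\Omega$ is certain and $Ez^2\lesssim\Delta^2+m\le2m$. Truthful regret is then $\lesssim1$.

**Step 6: Truthful welfare.** On the same events, $Q(1/M)\ge c_2K$ for a constant $c_2\in(0,1)$, because $\zeta'=O(M)$. Also $N\le2K$ and $(N-Q(0))^+\lesssim\sqrt K$.

The approved set thus contains a mass of at least $\min\{N,c_2K\}$ with $Y_j>1/M$. It contains negative $Y_j$ only if $N\ge c_2K$, and their total size is $\lesssim\sqrt K$. Hence $\sum_jr_jY_j\ge c_2N/(4M)$. By (A.12), expected welfare is at least
$$
c_2F(K)/(4M)-O(m^{-40}). \tag{A.15}
$$

**Step 7: The protocol and its best responses.** The messages are the points $h$ of a grid of mesh $m^{-30}$ in $[-M,M]^m$ that satisfy $K(h)\ge m^{\gamma/4}$. This set is finite, so best responses exist.

With probability $1-m^{-3}$, the planner approves the $\min\{N_h,m\}$ treatments with the largest $Y_j^h$. Otherwise it approves only treatment 1, with probability $m^{-1}\sum_je^{-(X_j-h_j)^2/2}$. This Gaussian kernel score, also used by Ramdas (2026), has expectation
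$$
\frac1{\sqrt2\,m}\sum_je^{-(h_j-\mu_j)^2/4}.
$$

By (A.10), a type with $K(\mu)<2m^{\gamma/4}$ expects $o(1)$ approvals from any message, so she stays out.

Any other type may send the grid point nearest to $\mu$. The total variation distance between $\mathcal N(\mu,I)$ and $\mathcal N(h,I)$ is at most $\|\mu-h\|$. So by (A.12) this message yields an expected capped quota of at least $F(K(\mu))-O(m^{-28})$. By (A.10), no message yields more than $F(K(\mu))$. Every optimal message $h$ therefore satisfies
$$
m^{-4}\sum_j\big(1-e^{-(h_j-\mu_j)^2/4}\big)=O(m^{-28}),
$$
which gives $\|h-\mu\|=O(m^{-12})$.

If this type experiments, her welfare and regret are thus within $O(1/m)$ of those computed for the truthful type $h$ in Steps 5 and 6. Her regret is $\lesssim\Delta$. Participation requires $F(K(h))\ge c/2$, so her expected welfare is positive by (A.15).

A type who stays out has $F(K(\mu))\le1$, and hence $K(\mu)\le2\sqrt\Delta$. By Step 5 of Appendix A.1, her first-best welfare is at most $2MK(\mu)+1\lesssim\Delta$.

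Finally, types in $[-M_0,M_0]^m$ have $K(\mu)$ of order $m$. They experiment, and their regret is $\lesssim1$ by Step 5. ∎
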